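# Sliding MEMBER: A Short Proof that Propagating SLIDE is NP-hard for Unbounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the SLIDE constraint, which imposes one constraint on every window of a sequence of variables. Bessiere, Hebrard, Hnich, Kiziltan and Walsh proved that enforcing generalised arc consistency on SLIDE is NP-hard when the window length is unbounded, even if a single window can be propagated in polynomial time. Their reduction designs a constraint that copies a truth assignment from clause to clause. We show that no copying is needed: it is enough to slide the constraint "the first value occurs again" down a sequence of linear length. We also give a self-contained proof, along standard lines, of their time and space bounds for fixed window length.

## 1 INTRODUCTION

Rules in rostering and production planning often concern every period of a given length. A hospital may require, for instance, that whoever is on call on some day is on call again within the next six days. The SLIDE constraint of Bessiere et al. [1] expresses such a rule by applying one constraint to each window of consecutive variables. It is natural to ask whether an efficient propagator for one window yields one for the whole sequence.

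The answer is no if the window length is unbounded, unless P = NP [1, Theorem 2]. Our main contribution is a simpler proof of this theorem. The original reduction from 3-SAT gives each clause its own copy of the truth assignment. The slid constraint must then recognise where it is in the sequence, and either check a clause or copy a bit. We instead keep a single truth assignment, and put it where all the windows overlap. Every window then has the same job, and the on-call rule above is enough to do it.

Bessiere et al. complement their hardness theorem with a complete propagator, which is polynomial for fixed window length [1, Theorem 3]. We prove this result too, although here the method is not new. The only external results we use are the NP-completeness of 3-SAT and, for one variant, of PARTITION [8].

## 2 SLIDE AND MEMBER CONSTRAINTS

Each variable $X$ has a finite, non-empty domain $D(X)$, given as a list. A *solution* of a constraint is a satisfying assignment of values from the domains. To enforce *generalised arc consistency* (GAC) is to delete exactly those values that occur in no solution. For binary constraints this is called *arc consistency* (AC). On a network of constraints, deletions are repeated until none applies.

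Enforcing GAC on a constraint decides whether it has a solution, since all values are deleted iff it has none. Conversely, if we can decide this in polynomial time for arbitrary domains, we can enforce GAC in polynomial time by fixing each value in turn.

Let $C$ have arity $k\le n$, and let $X_1,\ldots,X_n$ be distinct variables. The constraint $\mathrm{SLIDE}(C,[X_1,\ldots,X_n])$ requires $C$ to hold on each of the $n-k+1$ *windows* $(X_i,\ldots,X_{i+k-1})$. The more general CARDPATH constraint [4] counts the windows on which $C$ holds. When we write $0$ in a sequence, we mean a fresh variable with domain $\{0\}$.

We shall slide the constraint

$$\mathrm{MEMBER}(Y_1,\ldots,Y_k)\iff Y_1\in\{Y_2,\ldots,Y_k\}.$$

This is a standard library constraint, called `member` in MiniZinc.

As an example, take the formula $(x_1\vee x_2)\wedge(x_1\vee\neg x_2)$. Represent its clauses by $Z_1\in\{x_1,x_2\}$ and $Z_2\in\{x_1,\neg x_2\}$, and a truth assignment by $B_1\in\{x_1,\neg x_1\}$ and $B_2\in\{x_2,\neg x_2\}$. Sliding MEMBER with arity 4 down $[Z_1,Z_2,B_1,B_2,0]$ gives

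$$Z_1\in\{Z_2,B_1,B_2\},\qquad Z_2\in\{B_1,B_2,0\}.$$

Neither window prunes anything on its own. Yet $B_1=\neg x_1$ forces $Z_2=B_2=\neg x_2$, which leaves no value for $Z_1$. GAC on SLIDE thus discovers that the formula entails $x_1$.

## 3 PROPAGATING SLIDE

We begin with unbounded arity. The example extends to any formula.

**Theorem 1.** *With the arity of $C$ part of the input, it is NP-hard to enforce GAC on $\mathrm{SLIDE}(C,[X_1,\ldots,X_n])$. This holds for domains of size at most 3 and for $C=\mathrm{MEMBER}$, on which GAC can be enforced in polynomial time.*

**Proof:** MEMBER has a solution iff $D(Y_1)$ meets one of the other domains, so GAC on MEMBER is polynomial.

Take a 3-SAT formula with variables $x_1,\ldots,x_N$ and $M\geq 1$ clauses. Let $D(Z_j)$ be the set of literals in clause $j$, and let $D(B_i)=\{x_i,\neg x_i\}$. Slide MEMBER with arity $M+N$ down

$$[\,Z_1,\ldots,Z_M,\;B_1,\ldots,B_N,\;\underbrace{0,\ldots,0}_{M-1}\,].$$

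There are $M$ windows. The $j$th starts at $Z_j$ and contains every $B_i$.

Given a model of the formula, assign a true literal to each $B_i$ and each $Z_j$. Every $Z_j$ then equals some $B_i$, so SLIDE holds.

Conversely, take a solution of SLIDE, and declare the values of the $B_i$ true. For any literal taken by a $Z$ variable, consider the last $Z_j$ that takes it. The literal occurs again in the $j$th window, and this can only be at some $B_i$. It is therefore true. Hence every clause contains a true literal. $\Box$

The literals can be written as $\pm1,\ldots,\pm N$, so the reduction uses no large numbers. If we do allow large numbers, two windows already suffice.

**Theorem 2.** *With unbounded arity and integer values written in binary, it is NP-hard to enforce GAC on a SLIDE with two windows and domains of size at most 2. This holds when the slid constraint is*

$$Y_1-Y_2+Y_3-\cdots-Y_{2m}\le 0,$$

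*on which GAC can be enforced in polynomial time.*

**Proof:** The inequality has a solution iff it holds with the smallest values in odd positions and the largest in even positions, so GAC on it is polynomial. PARTITION asks whether positive integers $a_1,\ldots,a_m$ can be given signs so that they sum to zero. Let $D(A_i)=\{a_i,-a_i\}$, and slide the inequality down $[0,A_1,0,A_2,\ldots,0,A_m,0]$. The two windows say $-\sum_i A_i\le0$ and $\sum_i A_i\le0$. Thus SLIDE holds iff $\sum_i A_i=0$. $\Box$

We now turn to short windows. For $k\ge2$, the *intersection encoding* of [1] has variables $V_1,\ldots,V_r$, where $r=n-k+2$ and

$$D(V_i)=D(X_i)\times\cdots\times D(X_{i+k-2}).$$

A binary constraint allows $V_i=t$ together with $V_{i+1}=u$ iff $t$ and $u$ are the first and the last $k-1$ entries of a tuple satisfying $C$. We then call $t$ a *left partner* of $u$, and $u$ a *right partner* of $t$. In addition, each $X_j$ is *channelled* to one $V_i$ that covers position $j$: a binary constraint equates $X_j$ with the corresponding entry of $V_i$.

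A chain of partners $t_1,\ldots,t_r$ spells out a solution of SLIDE, and every solution arises in this way. For example, if $C$ asks for exactly two $a$'s among three values, the chain $ab,ba,aa,ab$ spells $abaab$.

In the next theorem, a check of $C$ or an operation on a tuple counts as one step, and a tuple as one unit of space. This is the usual convention for fixed arity, and is implicit in [1].

**Theorem 3.** *Let $C$ have arity $k\ge2$, and let all domains have size at most $d$. Then AC on the intersection encoding gives GAC on SLIDE, and can be enforced in $O(nd^k)$ steps and $O(nd^{k-1})$ space.*

**Proof:** Make three passes.

1. For $i=2,\ldots,r$, delete the tuples of $V_i$ with no remaining left partner.
2. For $i=r-1,\ldots,1$, delete the tuples of $V_i$ with no remaining right partner.
3. For each $X_j$, delete the values that match no remaining tuple of the variable to which it is channelled.

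Every deletion is one that AC requires, so no solution is lost. The second pass never deletes a left partner of a surviving tuple, as that tuple is its right partner. We can therefore follow surviving partners from any surviving tuple to both ends of the sequence. Hence, after the third pass, every remaining tuple and value belongs to a solution. The encoding is thus AC, and SLIDE is GAC.

Store the domain of each $V_i$ as a Boolean array indexed by tuples. This takes $O(nd^{k-1})$ space in all. A tuple has at most $d$ candidate partners on each side, so the first two passes take $O(nd^k)$ steps. The third scans one array for each $X_j$, which takes $O(nd^{k-1})$ steps. $\Box$

## 4 RELATED WORK

Bessiere, Hebrard, Hnich, Kiziltan and Walsh proved the NP-hardness of GAC on SLIDE with a sequence of $M(N+1)$ variables that holds $M$ copies of the truth assignment [1]. Their slid constraint has three cases. Two use the value of the first variable as an index into the window, to check a positive or a negative literal. The third passes a bit to the next copy. (As printed, this case reaches outside the window. It is repaired by using arity $N+2$ and adding a final dummy variable.) Theorem 1 uses $2M+N-1$ variables and one truth assignment, with the same bound on domain size. It removes the copying, the indexing and the cases, and the tractability of the slid constraint takes one line to check.

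Bessiere, Hebrard, Hnich and Walsh had earlier reduced MAX2SAT to CARDPATH with a tractable slid constraint and no repeated variables [2, Theorem 12]. That reduction needs at most two values per variable [3]. Our domains for $Z_j$ and $B_i$ are the ones they use for NVALUE and for AMONG with variable values [2, Theorems 2 and 8]. The latter reduction is the closest to ours: it requires each clause variable to equal some assignment variable. What we add is that sliding MEMBER expresses exactly this requirement, by the last-occurrence argument, even though a window cannot tell the two kinds of variable apart.

Narodytska, Skocovsky and Walsh also use recurring literals, to show that the SPACING constraint is NP-hard to propagate [9]. Their construction has a row of assignment variables for each clause. Theorem 2 rests on the familiar fact that a linear equation is hard to propagate although it is the conjunction of two easy inequalities. The interleaved zeros make these two inequalities shifts of each other.

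Theorem 3 is due to Bessiere et al. [1], who credit Barták with the encoding for a particular sliding constraint. Their proof appeals to the behaviour of AC on trees, and to a bound on the cost of AC for each binary constraint. Fixing the order of deletions gives correctness and cost directly. We claim no novelty for this method. It is directional arc consistency [6, 7] run in both directions, and also underlies Pesant's propagator for REGULAR [10]. An automaton whose states record the last $k-1$ values is used for CARDPATH in [3], and reformulations between SLIDE and REGULAR are studied in [5].

## 5 CONCLUSIONS

We have given a short proof that GAC on SLIDE is NP-hard for unbounded arity, even when the slid constraint is easy to propagate. The hardness does not depend on carrying copies of an assignment along the sequence, or on a specially designed constraint. It arises for MEMBER once the windows share a long block of variables. With integers in binary, it arises for just two windows of a linear inequality. For fixed arity, three passes over the intersection encoding give GAC within the known bounds. It would be useful to know which other library constraints become hard when slid.
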